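# Tree Tensor Network Structure Discovery with Rank Constraints: A Quadratic Loss in Rank Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact learning algorithms for tensor networks usually assume that the tree is given, although in applications it seldom is. We consider a function that can be evaluated at chosen points and that has a tree tensor network of rank $w$ on an unknown tree, with no genericity assumption on its parameters. We propose an algorithm that uses rank-deficiency tests on small sets of variables to find a tree and an exact network of rank at most $w^2$. It runs in polynomial time for every fixed $w$. We show that this guarantee is optimal up to a constant factor: for every large fixed $w$, achieving rank below $(1/400-o(1))w^2$ is NP-hard. For tensor trains, we also find in polynomial time a variable order whose rank is bounded in terms of $w$ alone.

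## 1 Introduction

Tree tensor networks include tensor trains, hierarchical Tucker models, discrete latent tree models and read-once oblivious algebraic branching programs (ROABPs). When the tree is known, they can be learned exactly from evaluations (Beimel et al., 2000; Ballani et al., 2013). Often it is not known, and a wrong tree can raise the rank from a constant to an exponential in the number of variables. One line of research therefore searches for the tree heuristically (Ballani and Grasedyck, 2014; Guo et al., 2026).

A second line gives guarantees for nonsingular or generic parameters (Mossel and Roch, 2006; Chen et al., 2022; Bhargava et al., 2024). In the worst case, finding the best order of a train is NP-hard (Bhargava et al., 2024), even within a constant factor (Ramya and Shastri, 2025). However, the rank grows with the input in those results, so they leave the low-rank regime open. Chen et al. (2022) raise the question of finding a structure with an acceptably increased rank, and leave it aside.

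In this paper, we consider an arbitrary function that has a network of fixed rank $w$ on some tree, and ask two questions. (1) Can a polynomial-time learner find a tree whose rank is bounded independently of the number of variables? (2) If so, what is the smallest rank that it can guarantee?

Both can be answered with an idea that Huang et al. (2022) developed for causal discovery. They detect hidden nodes through rank deficiency, let measured descendants act as surrogates for them, and merge overlapping clusters from the bottom up. Our contributions are as follows.

- We give an algorithm that finds an exact network of rank at most $w^2$, in polynomial time for every fixed $w$ (Theorem 6).
- We show that a quadratic loss is unavoidable unless NP = RP (Theorem 7). In particular, finding the best tree or the best order is NP-hard already at constant rank.
- For a train of rank $w$, we find an order of rank at most $2^{30(w-1)^2}$ (Theorem 9).

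Huang et al. work with linear causal models, under rank faithfulness and lower bounds on the number of pure children. Our setting has no such assumptions. Instead, we prove that at most $w-1$ descendants always suffice as surrogates for a hidden node, and that they can be inherited from its children.

Section 2 defines the model, Section 3 presents the algorithm, and Section 4 states the guarantees. Related work and proofs are in the appendix. Table 1 lists the notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $V$ | all variables, $\{1,\dots,n\}$ | $\lambda(A,B)$ | partial rank |
| $\bar S$ | $V\setminus S$ | $r(S)$ | rank of the cut $(S,\bar S)$ |
| $U+i$ | $U\cup\{i\}$ | $H[Z]$ | hierarchy $H$ restricted to $Z$ |

*Table 1: Notation.*

## 2 Tree Tensor Network Model

Let $f(x_1,\dots,x_n)$, $n\ge2$, be a nonzero polynomial over $\mathbb Q$. We treat two cases together.

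- In the *tensor case*, each $x_i$ is a vector in $\mathbb Q^d$, and $f=\sum_a T(a_1,\dots,a_n)\prod_i x_{i,a_i}$.
- In the *polynomial case*, which covers ROABPs, each $x_i$ is a scalar and $f$ has degree less than $d$ in it.

A query returns the exact value of $f$ at a chosen point. All running times may depend polynomially on the bit length of the answers.

**Definition 1 (Partial Rank).** Let $A,B\subseteq V$ be disjoint. For an assignment $z$ to the remaining variables, consider the matrix $[f(a,b,z)]_{a,b}$, whose rows and columns are indexed by all assignments to $A$ and to $B$. The partial rank $\lambda(A,B)$ is its maximum rank over $z$. We write $r(S)=\lambda(S,\bar S)$.

Thus $r(S)$ is the usual rank of the coefficient tensor flattened along $S$. The function $\lambda$ is symmetric, and $\lambda(\emptyset,B)=1$. It is monotone in both arguments, because shrinking them selects a submatrix. The maximum is attained on a nonempty Zariski-open set of $z$.

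**Definition 2 (Hierarchy).** A hierarchy on $D\subseteq V$ is a rooted binary tree with leaf set $D$. We identify it with the family of leaf sets of its nodes. Its *rank* is the maximum of $r(S)$ over members with $|S|\ge2$. The *tree rank* of $f$ is the minimum rank of a hierarchy on $V$. The *train rank* is the minimum over hierarchies whose non-singleton members are the prefixes of an order.

For any $Z$, the family $H[Z]=\{Y\cap Z:Y\in H\}\setminus\{\emptyset\}$ is a hierarchy on $D\cap Z$. Singletons belong to every hierarchy, so their ranks do not affect the choice of tree.

A *network* on a hierarchy places $x_i$, or $(1,x_i,\dots,x_i^{d-1})$ in the polynomial case, at leaf $i$. Each inner node applies a bilinear map, its *core*, to the vectors of its children, and the root outputs $f$. The vector at $S$ needs dimension at least $r(S)$. Section 3.3 attains this at all inner nodes simultaneously.

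**Example 1.** Let $T$ be the distribution of the leaves of a latent tree model whose hidden variables have at most $w$ states. The tree rank is at most $w$, even with singular transition matrices. For positive $z$, the rank in Definition 1 is one plus the rank of the cross-covariance of the indicator vectors of $X_A$ and $X_B$, after the distribution is reweighted by $z$.

**Example 2.** Let $T$ be uniform on the bit strings of even parity, with $n\ge3$. Then $f$ is proportional to $\prod_i(x_{i,0}+x_{i,1})+\prod_i(x_{i,0}-x_{i,1})$. Any two bits are independent, yet $\lambda(\{i\},\{j\})=2$. Reweighting exposes dependence that marginalization hides.

## 3 Structure Identification with Rank-Deficiency Tests

The algorithm has three phases.

> **Algorithm 1: Tree Tensor Network Structure Discovery**
>
> **Input:** query access to $f$ and an integer $w\ge1$.
> 1. Describe all sets of rank at most $w$ by a list of digraphs (Phase I).
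> 2. Build a hierarchy from these sets, or report that the tree rank exceeds $w$ (Phase II).
> 3. Recover the cores on that hierarchy (Phase III).

We first show that a large set of variables can be represented by a few of its members.

**Definition 3 (Surrogate).** A subset $U\subseteq S$ is a surrogate of $S$ if $\lambda(U,\bar S)=r(S)$.

In particular, $S$ is a surrogate of itself.

**Theorem 1 (Small Inherited Surrogates).** *Let $U$ be a surrogate of $S$.*

- *(a) $\lambda(U\cup A,B)=\lambda(S\cup A,B)$ for all disjoint $A,B\subseteq\bar S$.*
- *(b) $U$ contains a surrogate of $S$ with at most $r(S)-1$ elements.*
- *(c) If $U_2$ is a surrogate of a set $S_2$ disjoint from $S$, then $U\cup U_2$ is a surrogate of $S\cup S_2$.*
- *(d) If $U'$ is a surrogate of $\bar S$, then $\lambda(U,U')=r(S)$.*

The next lemma bounds the cost of resolving an overlap between clusters. Its first inequality is due to Cadney et al. (2014).

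**Lemma 2 (Removing a Cluster).** *For all $Y,S\subseteq V$, we have $r(Y\setminus S)\le r(Y)\,r(S)$. If $Y$ is disjoint from some surrogate of $S$, then $r(Y\setminus S)\le r(Y)$.*

**Rank test.** Draw $K$ assignments $a_k$ to $A$, $K$ assignments $b_l$ to $B$, and one assignment $z$ to the rest. All coordinates are independent and uniform in $\{1,\dots,N\}$. The matrix $[f(a_k,b_l,z)]$ has rank at most $\min(K,\lambda(A,B))$. Some minor of that size is a nonzero polynomial of degree at most $Knd$ in the drawn points. By the Schwartz–Zippel lemma, equality holds except with probability $Knd/N$.

### 3.1 Phase I: Finding Rank-Deficient Sets

There may be exponentially many sets of rank at most $w$, as in Example 2. We group them by their surrogates.

**Definition 4 (Label).** An *ordinary label* is a pair $\sigma=(U,U')$ of disjoint sets with $|U|,|U'|\le w-1$ and $\lambda(U,U')\le w$. The *leaf label* of $i$ is $(\{i\},V\setminus\{i\})$. For either kind, let
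$$\mathcal L(\sigma)=\{S:\ U\subseteq S\subseteq V\setminus U',\ \ r(S)=\lambda(U,U')\}.$$
The digraph $\Gamma_\sigma$ on $V$ has an arc $i\to j$ when $i\ne j$, $i\notin U'$, $j\notin U$, and
$$\lambda(U+i,U'+j)>\lambda(U,U').$$

If $S\in\mathcal L(\sigma)$, monotonicity shows that $U$ is a surrogate of $S$ and $U'$ is a surrogate of $\bar S$.

**Theorem 3 (Graphical Form of Rank Constraints).** *A set $S$ lies in $\mathcal L(\sigma)$ if and only if $U\subseteq S\subseteq V\setminus U'$ and no arc of $\Gamma_\sigma$ leaves $S$. Consequently, $\mathcal L(\sigma)$ is closed under union.*

Phase I runs the rank test with $K=w+1$ on all disjoint pairs of sets of size at most $w$. This determines every ordinary label and its digraph. Leaf labels have no arcs.

### 3.2 Phase II: Joining and Merging Clusters

For each label $\sigma$, we maintain one cluster $D_\sigma$ and a hierarchy $H_\sigma$ on it. The cluster is always either empty or a member of $\mathcal L(\sigma)$.

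**Definition 5 (Compatible Pair).** Let $\sigma=(U,U')$ be an ordinary label. Let $\sigma_k=(U_k,U_k')$, $k=1,2$, be labels with $U\subseteq U_1\cup U_2$. A pair $(S_1,S_2)$ is compatible with this triple if

1. $S_k\in\mathcal L(\sigma_k)$ and $S_k\subseteq D_{\sigma_k}$ for $k=1,2$;
2. $S_1\cup S_2\in\mathcal L(\sigma)$;
3. $S_1\cap U_2=S_2\cap U_1=\emptyset$.

The two sets may overlap. The largest compatible pair is found by deletion. Start from
$$S_1=D_{\sigma_1}\setminus(U_2\cup U'),\qquad S_2=D_{\sigma_2}\setminus(U_1\cup U').$$
Repeatedly delete from $S_k$ the tail of any $\Gamma_{\sigma_k}$-arc leaving $S_k$, and from both sets the tail of any $\Gamma_\sigma$-arc leaving $S_1\cup S_2$. By Theorem 3, every compatible pair stays inside the current pair. The final pair is compatible if $U_1\subseteq S_1$ and $U_2\subseteq S_2$. Otherwise no compatible pair exists.

Given a compatible pair with $S=S_1\cup S_2\not\subseteq D_\sigma$, we apply two rules.

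**Rule 1 (Join).** Form the hierarchy $H=H_{\sigma_1}[S_1]\cup H_{\sigma_2}[S_2\setminus S_1]\cup\{S\}$ on $S$.

**Rule 2 (Merge).** Replace $H_\sigma$ by $H_\sigma\cup H[S\setminus D_\sigma]\cup\{D_\sigma\cup S\}$. Then replace $D_\sigma$ by $D_\sigma\cup S$.

> **Algorithm 2: Phase II**
> 1. Give the leaf label of $i$ the cluster $\{i\}$. Give every ordinary label the empty cluster.
> 2. For every triple as in Definition 5, compute the largest compatible pair. If it exists and its union is not contained in $D_\sigma$, apply Rules 1 and 2.
> 3. Repeat step 2 until nothing changes.
> 4. If $D_{(\emptyset,\emptyset)}=V$, return $H_{(\emptyset,\emptyset)}$. Otherwise report that the tree rank exceeds $w$.

Rule 2 can multiply the rank of a node by $w$, and it is applied many times. However, a node pays this factor only when it loses its last surrogate variable. Surrogates are inherited from children, so no node pays twice. The following lemma makes this precise.

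**Lemma 4 (Rank Invariant).** *Throughout Algorithm 2, for every label $\sigma=(U,U')$ and every $Y\in H_\sigma$ with $|Y|\ge2$,*
$$r(Y)\le w^2,\qquad\text{and}\qquad r(Y)\le w\ \text{ if } Y\cap U\ne\emptyset. \tag{1}$$

**Lemma 5 (Completeness).** *If $f$ has tree rank at most $w$, then Algorithm 2 ends with $D_{(\emptyset,\emptyset)}=V$.*

### 3.3 Phase III: Recovering the Cores

This phase is standard cross interpolation. For each non-singleton member $S$, a rank test with $K=w^2$ gives a nonsingular $r(S)\times r(S)$ matrix $M_S=[f(a_{S,k},b_{S,l})]$. Define the row vector $\phi_S(x_S)=[f(x_S,b_{S,l})]_l\,M_S^{-1}$. The chosen rows form a basis, so
$$f(x_S,y)=\sum_k\phi_{S,k}(x_S)\,f(a_{S,k},y). \tag{2}$$

For a leaf in the tensor case, (2) holds with the coordinates of $x_i$ and the unit vectors. In the polynomial case, it holds with the Lagrange basis at the points $1,\dots,d$.

Applying (2) to the children $S_1,S_2$ of $S$ gives
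$$\phi_S(x_S)=\sum_{k,l}\phi_{S_1,k}(x_{S_1})\,\phi_{S_2,l}(x_{S_2})\;\phi_S(a_{S_1,k},a_{S_2,l}).$$
The last factors form the core at $S$, and they are computed directly from queries. At the root, $f=f(a_{V,1})\,\phi_V$.

## 4 Theoretical Results

The three phases together answer our first question.

**Theorem 6 (Learning with Squared Rank).** *Algorithm 1 runs in time $n^{O(w)}\mathrm{poly}(d,\log(1/\delta))$. With probability at least $1-\delta$, it either returns a network of rank at most $w^2$ that computes $f$ exactly, or correctly reports that the tree rank of $f$ exceeds $w$.*

The optimal rank need not be known, since one can try $w=1,2,\dots$ in turn. The next theorem answers the second question. It holds even when the learner is given a formula for $f$.

**Theorem 7 (A Quadratic Loss Is Necessary).** *Fix an integer $m\ge5$ and let $d=8(m^2+1)$. Given an arithmetic formula for the multilinear form of a $0/1$ tensor, it is NP-hard to distinguish train rank at most $20m^2$ from tree rank at least $m^4$.*

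*Moreover, fix $w\ge500$. Unless NP = RP, no randomized polynomial-time algorithm finds, for every $f$ of train rank at most $w$, a hierarchy of rank less than*
$$\big\lfloor\sqrt{w/20}\big\rfloor^4=(1/400-o(1))\,w^2 .$$

Tree rank is at most train rank, so this lower bound applies to both trees and orders.

Algorithm 1 may return a branching tree even when $f$ is a train. To obtain an order, we use covariances between individual variables. In the tensor case, let $\kappa(S)$ be the rank, over the field of rational functions, of
$$\left[\frac{\partial^2\log f}{\partial x_{i,a}\,\partial x_{j,b}}\right]_{(i,a):\,i\in S;\ \ (j,b):\,j\notin S}.$$
For a distribution, this is the cross-covariance matrix of the indicators $\mathbf 1[X_i=a]$ after reweighting by $x$, up to row and column scaling. Unlike $r$, the function $\kappa$ is submodular. Nevertheless, each bounds the other.

**Theorem 8 (Cross-Covariance Rank Controls Tensor Rank).** *For every $S$,*
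$$\kappa(S)+1\le r(S)\le 2^{30\kappa(S)^2}.$$

**Theorem 9 (Finding an Order).** *Suppose $f$ has train rank at most $w$. With probability at least $1-\delta$, one can find an order and an exact train of rank at most $2^{30(w-1)^2}$, in time $n^{O(w)}2^{O(w^2)}\mathrm{poly}(d,\log(1/\delta))$.*

## 5 Conclusions and Future Work

For tree tensor networks of fixed rank $w$ on an unknown tree, the best rank that a polynomial-time learner can guarantee is $\Theta(w^2)$, assuming NP $\ne$ RP. When the output must be a train, our bounds do not match: the answer lies between $\Omega(w^2)$ and $2^{O(w^2)}$.

The algorithms need exact evaluations at chosen points, and the cores may have negative entries even when $T$ is a distribution. Further directions are to tolerate noise and to achieve rank $w^2$ with an exponent of $n$ that does not depend on $w$.

## A Appendix

### A.1 Related Work

Earlier results, and the techniques that we borrow, fall into the following groups.

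- **Rank constraints in latent hierarchies.** The bottom-up plan, the use of measured surrogates and the merging of overlapping clusters come from Huang et al. (2022). They use all measured pure descendants of a hidden node. We need only $w-1$ descendants, which lets us enumerate the hidden nodes.

- **Learning with unknown structure.** Arithmetic read-once formulas can be learned without knowing the tree (Bshouty et al., 1995), and width-two decision diagrams without knowing the order (Nakamura, 2000). Chen et al. (2022) recover the order of a generic train or ring from its entries. Bhargava et al. (2024), the closest work, treat generic ROABPs and prove worst-case hardness for unbounded width. Cohen (2026) studies the number of copies of a quantum state needed to learn its tree. We know of no earlier polynomial-time guarantee, for arbitrary cores and every fixed $w$, of a tree whose rank depends on $w$ alone.

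- **Width parameters.** Keeping one growing set for each pair of small sets follows the branch-width algorithm of Oum and Seymour (2007). Their analysis needs submodularity, which fails for both $r$ and $\log r$. Bojańczyk et al. (2025) describe the low-rank cuts of a graph by closed sets of digraphs, and Theorem 3 is a tensor analogue. The search in Lemma 11 follows ideas of Tamaki (2011) and Nagamochi (2012).

- **Algebraic tools.** Theorem 3 is also related to flat extensions of moment matrices (Curto and Fialkow, 1996). Downward-closed bases of derivatives appear in Forbes et al. (2018). Abelson (1980) used the rank of a mixed Hessian to bound communication from below. The first inequality of Theorem 8 is of that kind, and the second is a converse.

### A.2 Proof of Theorem 1

We first show that any increase in partial rank is already visible on a single variable.

**Lemma 10.** *Let $U\subseteq S$ and $B\cap S=\emptyset$. If $\lambda(U+i,B)=\lambda(U,B)$ for all $i\in S$, then $\lambda(S,B)=\lambda(U,B)$.*

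*Proof.* Let $\rho=\lambda(U,B)$. Write $s$ for an assignment to $S\setminus U$ and $c$ for an assignment to $V\setminus(S\cup B)$. Let $W(s,c)$ be the span, over all $u$, of the polynomials $f(u,s,c,\cdot)$ in $x_B$. The set $O$ on which $\dim W(s,c)=\rho$ is nonempty and Zariski-open.

Suppose two points of $O$ differ only in one variable $i\in S\setminus U$. Both of their spaces lie in the row space of one matrix for the pair $(U+i,B)$. That row space has dimension at most $\rho$, so the two spaces are equal.

Choose $(s_0,c)\in O$ such that $c$ attains $\lambda(S,B)$. Change $s_0$ into $s$ one variable at a time, in a fixed order. The condition that all points along the way lie in $O$ is Zariski-open in $s$, and it holds at $s=s_0$. Hence, for a dense set of $s$,
$$f(u,s,c,\cdot)\in W(s_0,c)\quad\text{for all }u.$$
Membership in a fixed subspace is a polynomial condition, so this holds for all $s$. Thus $\lambda(S,B)\le\rho$, and monotonicity gives equality. ∎

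We now prove the theorem.

(a) Choose an assignment $z$ to $S\setminus U$ that attains $\lambda(U,\bar S)=r(S)$. Every row $f(a,\cdot)$ of the matrix for $(S,\bar S)$ is then a linear combination of the rows $f(u,z,\cdot)$. These identities remain true after substituting any values for the variables in $\bar S\setminus B$. So each matrix for $(S\cup A,B)$ has its rows spanned by those of a matrix for $(U\cup A,B)$. Monotonicity gives the reverse inequality.

(b) Start from $U_0=\emptyset$, for which $\lambda(U_0,\bar S)=1$. While $\lambda(U_0,\bar S)<\lambda(U,\bar S)$, Lemma 10 gives an element of $U$ whose addition increases it. At most $r(S)-1$ additions occur.

(c) Let $R=V\setminus(S\cup S_2)$. Applying (a) to $S$ and then to $S_2$ gives
$$\lambda(S\cup S_2,R)=\lambda(U\cup S_2,R)=\lambda(U\cup U_2,R).$$

(d) By (a), $\lambda(U,U')=\lambda(S,U')$. This equals $r(S)$ because $U'$ is a surrogate of $\bar S$. ∎

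### A.3 Proof of Lemma 2

Since $r(\bar S)=r(S)$, the first claim follows from $r(A\cap C)\le r(A)r(C)$. To prove this, write $f(p,q,u,z)$ with arguments on $A\cap C$, $A\setminus C$, $C\setminus A$ and the rest.

Choose $r(A)$ assignments $(u_k,z_k)$ whose columns span the matrix for $(A,\bar A)$. Every function $p\mapsto f(p,q,u,z)$ is then a combination of the functions $p\mapsto f(p,q,u_k,z_k)$. For fixed $k$ and varying $q$, these are restrictions to $u=u_k$ of columns of the matrix for $(C,\bar C)$. They therefore span at most $r(C)$ dimensions. Summing over $k$ proves the inequality.

For the second claim, let $U$ be a surrogate of $S$ disjoint from $Y$. Put $A=\bar S\setminus Y$ and $B=Y\setminus S$. By Theorem 1(a) and monotonicity,
$$r(Y\setminus S)=\lambda(S\cup A,B)=\lambda(U\cup A,B)\le\lambda(\bar Y,Y)=r(Y).\qquad∎$$

### A.4 Proof of Theorem 3

Let $\rho=\lambda(U,U')$ and $U\subseteq S\subseteq V\setminus U'$. If $S$ is $\emptyset$ or $V$, then $\rho=r(S)=1$ and no arc leaves $S$. Assume otherwise.

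If $r(S)=\rho$, monotonicity gives $\lambda(U+i,U'+j)=\rho$ for all $i\in S$ and $j\notin S$. So no arc leaves $S$.

Conversely, suppose these equalities hold, and fix $j\notin S$. Monotonicity gives $\lambda(U,U'+j)=\rho$, so Lemma 10 gives $\lambda(S,U'+j)=\rho$. It follows that $\lambda(S,U')=\rho$ as well. Applying Lemma 10 to the second argument now yields $\lambda(S,\bar S)=\rho$.

Finally, if no arc leaves either of two sets, then none leaves their union. ∎

### A.5 Proof of Lemma 4

We use induction on the number of updates. Initially there are no non-singleton members. By Theorem 3, every nonempty $D_\sigma$ remains in $\mathcal L(\sigma)$. A non-singleton member of a restricted hierarchy always comes from a non-singleton member of the original one.

*Rule 1.* We show that $H$ satisfies (1) with respect to $U$. Its root has $r(S)=\lambda(U,U')\le w$.

Let $Y\in H_{\sigma_k}$. Then $Y$ avoids $U_k'$, which is a surrogate of $\bar S_k$. Lemma 2 gives
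$$r(Y\cap S_k)\le r(Y).$$
For $k=2$, the set $Y\cap S_2$ also avoids $U_1$, which is a surrogate of $S_1$. Hence
$$r\big((Y\cap S_2)\setminus S_1\big)\le r(Y).$$

So restriction increases no rank. Suppose that the restriction of $Y$ meets $U$. Since $U\subseteq U_1\cup U_2$ and $S_k$ avoids $U_{3-k}$, the set $Y$ meets $U_k$. The bound $w$ therefore carries over.

*Rule 2.* Let $D$ be the old cluster $D_\sigma$. If $D=\emptyset$, the new hierarchy is $H$. Otherwise $U$ is a surrogate of $D$, and $r(D)\le w$. The new root lies in $\mathcal L(\sigma)$, so its rank is at most $w$.

Every other new member is $Y\setminus D$ for some $Y\in H$. It avoids $U$, because $U\subseteq D$, so only the bound $w^2$ is required. For $|Y|\ge2$, Lemma 2 gives:

- if $Y\cap U=\emptyset$, then $r(Y\setminus D)\le r(Y)\le w^2$;
- if $Y\cap U\neq\emptyset$, then $r(Y\setminus D)\le r(Y)\,r(D)\le w^2$. ∎

### A.6 Proof of Lemma 5

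Fix a hierarchy on $V$ of rank at most $w$. From the bottom up, we assign each member $C$ a label $\sigma_C=(U_C,U'_C)$ with $C\in\mathcal L(\sigma_C)$. Singletons receive their leaf labels.

Suppose $C$ has children $C_1,C_2$. By Theorem 1(c) and (b), there is a surrogate $U_C\subseteq U_{C_1}\cup U_{C_2}$ of $C$ with at most $r(C)-1$ elements. By (b), $\bar C$ has a surrogate $U'_C$ with the same size bound. By (d), $\sigma_C$ is an ordinary label and $C\in\mathcal L(\sigma_C)$. Since $r(V)=1$, the root receives $(\emptyset,\emptyset)$.

We claim that $C\subseteq D_{\sigma_C}$ at termination. This holds for singletons. If it holds for $C_1$ and $C_2$, then $(C_1,C_2)$ is compatible with $(\sigma_C,\sigma_{C_1},\sigma_{C_2})$. The union of the largest compatible pair therefore contains $C$. That union lies in $D_{\sigma_C}$, because no update is possible. Taking $C=V$ proves the lemma. ∎

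### A.7 Proof of Theorem 6

Phases I and III use at most $Q=(n+1)^{2w}+n$ rank tests, each with $K\le w^2+1$. With $N\ge Q(w^2+1)nd/\delta$, all of them are correct with probability at least $1-\delta$. Lemmas 4 and 5 and Section 3.3 then give the stated output.

There are at most $Q$ labels. Each update enlarges a cluster, so there are at most $nQ$ updates. Each pass examines at most $Q^3$ triples, in polynomial time per triple. Every core is obtained from query answers by one matrix inversion, so bit lengths stay polynomial. ∎

### A.8 Proof of Theorem 7

We use the following result of Bodlaender and de Fluiter (1996). Given a simple graph $G$ with a proper 4-coloring, it is NP-complete to decide whether $G$ has a properly colored interval supergraph. Equivalently, one must assign intervals to the vertices so that adjacent vertices receive intersecting intervals and vertices of equal color receive disjoint ones. Call such an assignment *valid*. By deleting isolated vertices and adding two disjoint edges, we may assume that no vertex is isolated and that all four colors occur.

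**Construction.** The variables are the set $\Omega$ of all vertices and edges of $G$, together with two extra variables $s$ and $t$. For a vertex $v$, let $N_v$ consist of $v$ and its incident edges, so $|N_v|\ge2$. The sets $N_v$ of one color $c$ are disjoint. Their union $\Omega_c$ is a nonempty proper subset of $\Omega$. We define two $0/1$ tensors for each color.

The tensor $g_c$ equals 1 exactly when each $N_v$ of color $c$ is constant with a value in $[m^2]$, and all other variables are 0. Let $\nu_c(S)$ count the sets $N_v$ of color $c$ that meet both $S$ and $\bar S$. Ranks multiply under tensor products, so
$$r_{g_c}(S)=m^{2\nu_c(S)}. \tag{3}$$

For nonempty $P\subseteq\Omega$, define $h_P$ on $P\cup\{s,t\}$. The variables $s,t$ take values $a,b\in[m]$, and those in $P$ take values in $\{0\}\cup[m]^2$. The entry is 1 exactly when one variable of $P$ has the value $(a,b)$ and the others are 0. This tensor has two properties.

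- A cut with $s$ inside and $t$ outside has rank at most $2m$. The entries whose nonzero variable is inside form $m$ rank-one matrices, one for each $b$. The remaining entries form $m$ rank-one matrices, one for each $a$.
- A single variable of $P$ has rank at least $m^2$. Setting the rest of $P$ to 0 leaves an identity matrix of that size.

Let $h_c=h_{\Omega_c}\otimes h_{\Omega\setminus\Omega_c}$, where the two copies of $s$ are combined into one variable, and likewise for $t$.

Let $T$ be the sum of the eight tensors $g_c,h_c$, placed on disjoint alphabets at every variable. Alphabets of size $8(m^2+1)$ suffice, and $f$ has a formula of polynomial size. Every nontrivial flattening is block diagonal, so the eight ranks add.

**A valid assignment gives train rank at most $20m^2$.** Place each vertex at a point of its interval, and each edge at a point common to the intervals of its endpoints. Sort $\Omega$ by these points, and put $s$ first and $t$ last. Sets $N_v$ of equal color do not interleave, so every prefix has $\nu_c\le1$. Every proper prefix therefore has rank at most $4m^2+4(2m)^2=20m^2$.

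**A hierarchy of rank below $m^4$ gives a valid assignment.** First we show that $r(\{i,j\})\ge m^4$ for all distinct $i,j\in\Omega$.

- If some $\Omega_c$ contains exactly one of them, then $h_c$ contributes at least $m^2\cdot m^2$.
- Otherwise, they are two vertices of equal color or two edges with the same pair of colors. In both cases $i\in N_u$ and $j\in N_v$ for distinct vertices $u,v$ of one color $c$. Then $\nu_c(\{i,j\})=2$, and (3) applies.

Suppress the root of the hierarchy to obtain a tree with inner degrees three. Every edge with at least two leaves on each side defines a cut of rank below $m^4$. Hence any two leaves with a common neighbor include $s$ or $t$. There are thus at most two such pairs, so the inner nodes form a path.

List the leaves along this path. Prefixes of sizes $2,\dots,n-2$ are cuts of the tree, so they have $\nu_c\le1$ by (3). Prefixes of sizes $1$ and $n-1$ have $\nu_c\le1$ because the sets of one color are disjoint.

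Assign to $v$ the interval from the first to the last position of $N_v$. Adjacent vertices share the position of their edge. For two vertices of equal color, the four endpoints are distinct. If their intervals met, the prefix ending at the later left endpoint would split both sets, contradicting $\nu_c\le1$. The assignment is therefore valid.

This proves the first claim. For the second, take $m=\lfloor\sqrt{w/20}\rfloor$ and run the supposed algorithm on $f$. Extract the intervals from its output and accept only if they are valid. This decides an NP-complete problem with one-sided error. ∎

### A.9 Proof of Theorem 8

In this proof, $x_1,\dots,x_p$ denote the scalar coordinates belonging to $S$, and $y_1,\dots,y_q$ those belonging to $\bar S$. The polynomial $f$ has degree at most one in each coordinate. Put $k=\kappa(S)$ and $r=r(S)$.

Since $f$ is a sum of $r$ products $g(x)h(y)$, the matrix
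$$\begin{pmatrix}f&\nabla_yf^\top\\ \nabla_xf&\nabla_x\nabla_y^\top f\end{pmatrix}$$
has rank at most $r$. The Schur complement of its first entry is $f\,\nabla_x\nabla_y^\top\log f$. Hence $k+1\le r$.

If $k=0$, then $f$ is a product $g(x)h(y)$, so $r=1$. Assume $k\ge1$. Write $E=\mathbb Q(x)$, $\partial_i=\partial/\partial x_i$, and $\partial_J=\prod_{i\in J}\partial_i$. The upper bound takes three steps.

**Step 1: derivatives span few dimensions over a larger field.** Let $u_i=\partial_if/f$. By the Jacobian criterion, $E(u_1,\dots,u_p)$ has transcendence degree $k$ over $E$. Choose a transcendence basis $(u_i)_{i\in I}$. Let $F$ be the algebraic closure of $E(u_I)$ inside $E(y)$, so every $u_j$ lies in $F$.

For each multi-index $\mu$ supported on $I$ with $|\mu|\ge2$, give $c_\mu=\partial^\mu\log f$ the weight $|\mu|-1$. Let $P_t$ be the $F$-span of the monomials in the $c_\mu$ of total weight at most $t$. We claim that $\partial_jP_t\subseteq P_{t+1}$ for all $j$.

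For $g\in F$, differentiating its minimal polynomial over $\mathbb Q(x,u_I)$ gives
$$\partial_jg\in F+\sum_{i\in I}F\,\partial_ju_i .$$
If $j\in I$, then $\partial_ju_i=c_{e_i+e_j}$ and $\partial_jc_\mu=c_{\mu+e_j}$, so the product rule proves the claim. If $j\notin I$, the case just proved gives $\partial_ju_i=\partial_iu_j\in P_1$ and $\partial_jc_\mu=\partial^\mu u_j\in P_{|\mu|}$. The claim follows again.

The identity $\partial_j\partial_Jf/f=(\partial_j+u_j)(\partial_Jf/f)$ now shows by induction that $\partial_Jf\in fP_{|J|}$.

There are at most $k^{t+1}$ generators of weight $t$. We bound the number of monomials by their generating function at $\tau=1/(2k)$, using $-\ln(1-a)\le2a$ for $0\le a\le1/2$:
$$\dim_FP_k\le\tau^{-k}\prod_{t\ge1}(1-\tau^t)^{-k^{t+1}}\le(2k)^ke^{2k}.$$

**Step 2: returning to $E$ costs a factor $2^k$.** For nonzero $g\in E[y]$, let $v(g)\in\mathbb Z^q$ be the exponent of its lexicographically leading monomial. Extend $v$ to quotients by subtraction. A sum of elements with pairwise distinct values is nonzero.

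Elements with linearly independent values are therefore algebraically independent over $E$. So the rational span $\Lambda$ of $v(F\setminus\{0\})$ has dimension at most $k$. Likewise, elements whose values are distinct modulo $\Lambda$ are linearly independent over $F$. Each coset of $\Lambda$ contains at most $2^k$ points of $\{0,1\}^q$, since some $\dim\Lambda$ coordinates determine a point of the coset.

Let $h$ be the dimension of the $E$-span of $\{\partial_Jf:|J|\le k\}$. This span lies in $fP_k$ and has a basis with distinct values in $\{0,1\}^q$. With $M=30k^2$, we obtain
$$h\le2^k\dim_FP_k\le(4e^2k)^k\le(M/k)^k\le\binom Mk .$$

**Step 3: higher derivatives.** The polynomials $\partial_Jf$ are obtained from the coefficients of $f$ in $x$ by a unitriangular transformation over $E$. Their $E$-span thus has dimension $r$.

Order the sets $J$ by the degree-lexicographic monomial order. Keep $J$ when $\partial_Jf$ is not an $E$-combination of earlier derivatives. Exactly $r$ sets are kept, and $h$ of them have size at most $k$. If $J$ is discarded and $j\notin J$, differentiating the dependence by $\partial_j$ shows that $J+j$ is discarded. So the kept family is closed under taking subsets.

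By the Kruskal–Katona theorem, such a family with at most $\binom Mk$ sets of size $k$ has at most $\binom Mt$ sets of each size $t>k$. Therefore
$$r\le\sum_{t\ge k}\binom Mt\le2^M.\qquad∎$$

### A.10 Proof of Theorem 9

**Lemma 11.** *Let $g:2^V\to\mathbb Z$ be submodular, with $g(\emptyset)=0$, $g(V)=-1$ and $g\ge0$ elsewhere. Let $k\ge0$. If some order has $g\le k$ on all prefixes, such an order can be found in time $n^{O(k+1)}$ from evaluations of $g$.*

*Proof.* A *route* is a chain of sets that grows by one element at a time and has $g\le k$ throughout. For $g(A)\le k$, let $\beta(A)$ be the minimum of $g$ over the endpoints of routes from $A$.

Given a route from $A$ to $B$, let $Z$ minimize $g$ over $A\subseteq Z\subseteq B$. This is submodular minimization, which takes polynomial time (Schrijver, 2000). Submodularity and minimality give $g(P\cap Z)\le g(P)$ for every $P$ on the route. They also give $g(P\cup Z)\le g(P)$ for every $P\supseteq A$. The first inequality provides a route from $A$ to $Z$. The second then shows that $\beta(Z)=\beta(A)$.

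We define a procedure $\mathrm{Down}(A)$, where $j=g(A)$. If $\beta(A)<j$, it returns a route to a set $Z$ with $g(Z)<j$ and $\beta(Z)=\beta(A)$. Otherwise it fails.

1. Try each $v\notin A$ with $g(A+v)\le k$. Start from $B=A+v$, and extend the route by $\mathrm{Down}(B)$ while $g(B)>j$. Abandon $v$ if a call fails. If no $v$ succeeds, fail.
2. We now have a route from $A$ to some $B\supsetneq A$ with $g(B)\le j$. Compute $Z$ as above. If $g(Z)<j$, return the route to $Z$. Otherwise $B$ is itself a minimizer, so advance $A$ to $B$ and repeat.

Correctness follows by downward induction on $j$. If $\beta(A)<j$, the first element $v$ of a witnessing route has $\beta(A+v)<j$. Every recursive call for this $v$ succeeds and preserves $\beta$, so step 1 does not fail. Step 2 preserves $\beta$ and enlarges $A$.

Each invocation makes at most $n^3$ recursive calls, all with larger $j$, and the depth is at most $k+1$. Finally, $\beta(\emptyset)=-1$, so $\mathrm{Down}(\emptyset)$ returns a route to $V$. ∎

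We now prove the theorem. Tree rank is at most train rank, so Theorem 6 gives an explicit network for $f$. It lets us evaluate the multilinear form of the coefficient tensor, which has the same ranks $r(S)$. We may therefore assume the tensor case, where first and second derivatives are themselves evaluations.

The entries of $f^2\nabla^2\log f$ are polynomials of degree at most $2n$. Draw a random point with $O(n+\log(d/\delta))$ bits per coordinate. By the Schwartz–Zippel lemma and a union bound, it attains $\kappa(S)$ for all $2^n$ sets $S$, except with probability $\delta/3$. Thus $\kappa$ is the cut-rank function of one explicit matrix. Every such function is submodular (Oum and Seymour, 2006).

Let $g$ equal $\kappa$, except that $g(V)=-1$. Lowering the value at $V$ preserves submodularity. By Theorem 8, the unknown order has $g\le w-1$ on every prefix. Lemma 11 finds an order with this property. By Theorem 8 again, its prefixes have rank at most $2^{30(w-1)^2}$. Phase III, with this value of $K$, recovers the train. ∎
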